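\documentclass[aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title{Sharp threshold for resolving a small hidden sector in mixed circular ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a small unresolved sector can be recovered from a single unlabeled spectrum.
The spectrum has $n$ levels and is the union of two independent circular ensembles with known Dyson indices: a host with index $\beta$, and a hidden sector with index $\beta'$ and unknown dimension $k$.
We find an explicit critical exponent $\kappa_*(\beta,\beta')$.
For $\beta>2$ and $k\le n^\kappa$ with $\kappa<\kappa_*$, an exhaustive search returns $k$ exactly with probability tending to one, and returns the hidden levels with a summed error tending to zero.
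For $\beta+\beta'<8$ and $n^\kappa\le k\le n/2$ with $\kappa>\kappa_*$, no method performs either task reliably.
Among Dyson's classes, the exponent vanishes for a COE or CUE host.
For a CSE host it equals $3-2\sqrt2$ if the hidden levels are independent, about $0.206$ and $0.270$ if they are COE and CUE, and $1$ if they are CSE.
\end{abstract}
\maketitle

\section{Introduction}

Level statistics are the standard spectral test for quantum chaos.
Chaotic Hamiltonians are expected to follow the Gaussian orthogonal, unitary or symplectic ensemble, with Dyson index $\beta=1,2,4$, and integrable ones to have uncorrelated levels, $\beta=0$ \cite{BT,BGS}.
For Floquet operators the corresponding models are the circular ensembles COE, CUE and CSE \cite{Dyson}.

An overlooked conserved quantity splits the operator into blocks, and the observed spectrum is then modeled as a union of independent spectra \cite{RP,BR}.
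The blocks need not be of comparable size.
In fragmented many-body systems \cite{Sala,Khemani} their dimensions can grow exponentially with the volume at different rates, so that one is a fractional power of another.

Fremling \cite{Fremling} derived exact gap-ratio distributions for mixtures of up to four levels, including unequal sizes and unequal indices, as a diagnostic for such blocks.
Giraud \emph{et al.} \cite{Giraud} treated any number of large blocks.
Higher-order ratios have been used to count the sectors \cite{TS,VTS}, and spectral decimation to extract a characteristic sector size \cite{He}.
The related search for spurious levels goes back to nuclear physics \cite{DM,LCR}.
These methods give statistical estimates.
They leave open whether the sector can actually be \emph{resolved}, so that its exact dimension and its own spectrum are obtained from the merged levels alone.

This paper answers that question for a sector of dimension $k=n^\kappa$, $0<\kappa<1$, inside a circular ensemble.
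For every combination of Dyson's classes, resolution is possible below the exponent $\kappa_*$ of Table~\ref{tab} and impossible above it.
We are not aware of an earlier threshold for this problem.
The symplectic class, which also behaves exceptionally in Ref.~\cite{Fremling}, stands out: a CSE sector in a CSE host can be resolved for every $\kappa<1$.

\begin{table}[h]
\begin{tabular}{|c|cccc|}
\hline
Host & Independent levels & COE sector & CUE sector & CSE sector\\
\hline
COE & $0$ & $0$ & $0$ & $0$\\
CUE & $0$ & $0$ & $0$ & $0$\\
CSE & $3-2\sqrt2\approx0.1716$ & $0.2058$ & $0.2699$ & $1$\\
\hline
\end{tabular}
\caption{The critical exponent $\kappa_*$ of Eq.~\eqref{eq_kappa}.\label{tab}}
\end{table}

The proofs borrow three ideas.
The coupling of circular ensembles to a Gaussian field comes from Refs.~\cite{KN,CN,LN}.
Removing neutral clusters scale by scale is familiar from long-range spin chains and error correction \cite{FS,BH}.
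Our impossibility proof uses the truncated second moment of multiplicative chaos theory \cite{Berestycki}.
Related reconstruction problems for Gaussian fields in two and more dimensions were studied in Refs.~\cite{GS,AJ}.

Section~\ref{sec_ens} defines the mixtures, and Section~\ref{sec_bbm} introduces the statistic on which the analysis rests.
The results are stated and proved in Section~\ref{sec_res} and discussed in Section~\ref{sec_sum}.
A moment estimate is deferred to Appendix~\ref{app}.

\section{The Circular Ensembles\label{sec_ens}}

The ensemble C$\beta$E$(N)$ is a set $Y$ of $N$ levels on the unit circle.
Its density relative to independent uniform points is
\begin{equation}
\frac1{\mathcal Z_N}\prod_{i<j}|y_i-y_j|^\beta,\qquad
\mathcal Z_N=\frac{\Gamma(1+\beta N/2)}{\Gamma(1+\beta/2)^N}.\label{eq_cbe}
\end{equation}
To any finite set $Y$ on the circle we attach the potential
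\[u_Y(z)=\sum_{y\in Y}\ln|z-y|.\]
Below, $C$, $c$ and implied constants are positive and may depend on fixed parameters, but never on dimensions or positions.
We write $f\asymp g$ if $cg\le f\le Cg$.

Down to the level spacing, $u_Y$ has the exponential moments of a Gaussian field.

\begin{lemma}\label{lem_gauss}
Fix $\beta>0$, an integer $m$ and a bound on the real numbers $a_1,\dots,a_m$.
For $Y\sim\mathrm C\beta\mathrm E(N)$ and $|z_i|\le1-1/N$,
\[\ln\E\exp\sum_{i=1}^m a_iu_Y(z_i)=\frac1{2\beta}\sum_{i,j}a_ia_j\ln\frac1{|1-z_i\bar z_j|}+O(1).\]
\end{lemma}

The proof is in Appendix~\ref{app}.
For points on the circle itself, precise asymptotics are given in Ref.~\cite{CMNN}.
We also need that levels rarely crowd together.

\begin{lemma}\label{lem_crowd}
Fix $\beta\ge0$ and $m\ge2$, and let $\ell\le1/N$.
The expected number of $m$-tuples of levels of $\mathrm C\beta\mathrm E(N)$ that fit in an arc of length $\ell$ is at most $CN(N\ell)^{m-1}$.
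\end{lemma}

\begin{proof}
This is clear if $\beta=0$ or $N\le2m$.
Otherwise, the $m$-point function is
\[\frac{N!}{(N-m)!}\frac{\mathcal Z_{N-m}}{\mathcal Z_N}\prod_{i<j}|y_i-y_j|^\beta\;\E\prod_{i=1}^m e^{\beta u(y_i)},\]
where $u$ belongs to C$\beta$E$(N-m)$.
By H\"older's inequality and rotation invariance, the expectation is at most $\E e^{m\beta u(1)}$.
Since $|r-y|^2\ge r|1-y|^2$, we have $u(1)\le u(r)+O(1)$ at $r=1-1/(N-m)$.
Lemma~\ref{lem_gauss} therefore bounds the expectation by $CN^{m^2\beta/2}$.
The ratio of normalizations is $O(N^{-m\beta/2})$, and the product is at most $N^{-m(m-1)\beta/2}$.
The $m$-point function is thus $O(N^m)$ on the tuples in question.
\end{proof}

\subsection{Mixed Ensembles}

Let the hidden sector $X\sim\mathrm C\beta'\mathrm E(k)$ and the host $Y\sim\mathrm C\beta\mathrm E(n-k)$ be independent, with $\beta>0$, $\beta'\ge0$ and $k\le n/2$.
We denote their joint law by $\PP_{n,k}$.
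The observer knows $\beta$ and $\beta'$ and sees only the set $Z=X\cup Y$.
A \emph{labeling} is any division of $Z$ into a hidden part and a host part.

Throughout we abbreviate
\[L=\ln n,\qquad B=\beta+\beta',\qquad\phi(b)=\big(\sqrt{b/2}-1\big)_+^2,\]
where $x_+=\max(x,0)$. The critical exponent is
\begin{equation}
\kappa_*=\begin{cases}
\dfrac{\phi(\beta)}{1+\phi(\beta)-\phi(B)}, & B<8,\\[2ex]
1, & B\ge8\text{ and }\beta>2.
\end{cases}\label{eq_kappa}
\end{equation}
It is the zero of the decreasing function
\begin{equation}
\Delta(\kappa)=(1-\kappa)\phi(\beta)-\kappa\,\big(1-\phi(B)\big)_+.\label{eq_Delta}
\end{equation}

\section{Comparison to branching Brownian motion\label{sec_bbm}}

A \emph{depth} is a number $t\in\{0,\ln2,2\ln2,\dots\}$.
The \emph{cells} of depth $t$ are the $e^t$ equal arcs obtained by repeatedly halving the circle.
For $x$ on the circle, let $z_t(x)$ be $1-e^{-t}$ times the midpoint of the cell of depth $t$ containing $x$.
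With $\tau(x,y)=(-\ln|x-y|)_+$ we have
\begin{equation}
-\ln\big|1-z_s(x)\overline{z_t(y)}\big|=\min\{s,t,\tau(x,y)\}+O(1).\label{eq_cov}
\end{equation}

Choose two depths $t_0\le T$, which will correspond to the spacings of the hidden sector and of the host.
The \emph{score} of a labeling $(X,Y)$ at $x$ is
\begin{equation}
G_t(x)=\begin{cases}
B^{-1/2}\big[\beta u_Y(z_t(x))-\beta'u_X(z_t(x))\big], & t\le t_0,\\[1ex]
G_{t_0}(x)+\sqrt\beta\,\big[u_Y(z_t(x))-u_Y(z_{t_0}(x))\big], & t_0\le t\le T.
\end{cases}\label{eq_score}
\end{equation}
If $e^{t_0}\le\max(k,1)$ and $e^T\le n-k$, then Lemma~\ref{lem_gauss} and Eq.~\eqref{eq_cov} give, under $\PP_{n,k}$,
\begin{equation}
\E\exp\sum_i a_iG_{s_i}(x_i)\asymp\exp\Big(\frac12\sum_{i,j}a_ia_j\min\{s_i,s_j,\tau(x_i,x_j)\}\Big)\label{eq_bbm}
\end{equation}
for any fixed number of terms with bounded coefficients.
For exponential moments, the scores at $x$ and $y$ thus act as standard Brownian motions that agree until depth $\tau(x,y)$ and are independent afterwards.

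We will twice sum such exponentials over positions $x_i$ that are themselves levels of $X$.
This is done in the following order, which we call the \emph{cell rule}.
The exponential is a product of a factor containing $u_Y$ and a factor containing $u_X$.
We first average over $Y$ by Lemma~\ref{lem_gauss}, which is uniform in the positions.
In both applications the resulting bound depends on the $x_i$ only through their cells of depth $t_0$, and so does the second factor.
We then replace the sum over levels by a sum over cells, and average over $X$.
The outcome is the upper bound in Eq.~\eqref{eq_bbm}, summed over cells and multiplied by a bound on the number of levels per cell.

Moving a level $x$ from the host to the hidden sector raises $G_t(x)$ by $\int_0^t\gamma+O(1)$, where
\begin{equation}
\gamma(t)=\sqrt B\quad(t\le t_0),\qquad\gamma(t)=\sqrt\beta\quad(t>t_0).\label{eq_gamma}
\end{equation}
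This suggests Eq.~\eqref{eq_kappa}.
The lowest paths of a branching Brownian motion fall with slope $\sqrt2$.
After relabeling, such a path rises with slope $\gamma-\sqrt2$, which has probability about $e^{-\phi(B)t_0-\phi(\beta)(T-t_0)}$.
One of $n^\kappa$ hidden levels can be expected to show this behavior precisely when $\Delta(\kappa)<0$.
For $\beta'=0$ this is the curve known from exact support recovery in independent Gaussian noise \cite{GJWY}.

This heuristic treats one level at a time.
A proof must handle labelings that differ in polynomially many levels, whose long-range potentials can screen one another.

\section{Analytical Results\label{sec_res}}

\begin{theorem}[Resolution]\label{thm_yes}
Let $\beta>2$, $\beta'\ge0$ and $0<\kappa<\kappa_*$.
There are $\delta>0$ and a rule $Z\mapsto\hat X\subset Z$, depending only on $\beta,\beta',\kappa$, with the following property.
Uniformly in $0\le k\le n^\kappa$, with $\PP_{n,k}$-probability $1-O(n^{-\delta})$, we have $|\hat X|=k$ and there is a bijection $\pi:X\to\hat X$ with
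\begin{equation}
\sum_{x\in X}|x-\pi(x)|\le Cn^{-\delta}.\label{eq_match}
\end{equation}
\end{theorem}

The error in Eq.~\eqref{eq_match} is summed over all hidden levels.
In particular, the trace $\sum_{x\in X}x$ of the hidden block is recovered up to $o(1)$.

\begin{theorem}[Impossibility]\label{thm_no}
Let $\beta>0$, $\beta'\ge0$, $\beta+\beta'<8$ and $\kappa_*<\kappa<1$.
There is $c>0$ such that the following holds for all large $n$ and all $k$ with $n^\kappa\le k\le n/2-1$.
\begin{enumerate}
\item[(a)] Every estimator of the hidden dimension from $Z$ is wrong with probability at least $c$, under $\PP_{n,k}$ or under $\PP_{n,k+1}$.
\item[(b)] Even if the dimension is disclosed, every estimator of $\sum_{x\in X}x$ errs by more than $c$ with probability at least $c$, under $\PP_{n,k}$ or under $\PP_{n,k+1}$.
\end{enumerate}
\end{theorem}

Below the threshold one can also measure the gap ratios of the hidden sector itself.

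\begin{corollary}
In Theorem~\ref{thm_yes}, let $k\to\infty$.
With probability tending to one, all but $o(k)$ of the ratios of consecutive spacings of $X$ agree with the corresponding ratios of $\hat X$ up to a factor $1+o(1)$.
\end{corollary}

\begin{proof}
Put $\eta=n^{-\delta/4}$.
By Eq.~\eqref{eq_match}, only $O(\eta^2k)$ levels move by more than $\eta^2/k$.
By Lemma~\ref{lem_crowd}, on average $O(\eta k)$ levels have a neighbor within $\eta/k$.
Each of these exceptional levels affects a bounded number of ratios.
Every other ratio changes by a factor $1+O(\eta)$.
\end{proof}

In the proofs, $n$ is always sufficiently large.

\subsection{The difference of two labelings}

Two labelings differ by a finite set $K$ of levels carrying charges $\sigma=\pm1$.
Its potential is
\[w(z)=\sum_{p\in K}\sigma(p)\ln|z-p|.\]
We first show deterministically that a sparse cluster with positive total charge contains a level that is unscreened at all finer scales.

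Fix $\delta>0$ and a depth $d=\delta L+O(1)$.
Let $t_1\le T\le L$, with $t_1$ a positive multiple of $d$, and put $K_{t_1}=K$.
For $t=t_1,t_1-d,\dots,d$ in turn, join the points of $K_t$ whose distance is at most $e^{-t}$, and call the connected components \emph{clusters}.
Delete the clusters of total charge zero, and call the remaining set $K_{t-d}$.

We say that $K_t$ is \emph{$M$-sparse} if no arc of length $e^{-t+d}$ contains more than $M$ of its points.
For fixed $M$, its clusters then have at most $M$ points and diameter at most $Me^{-t}$.
Summing over such arcs also gives, for any $z$ in the closed disc,
\begin{equation}
\sum_{p\in K_t}\min\Big(1,\frac{e^{-t}}{|z-p|}\Big)\le CM(1+e^{-d}L)=O(1).\label{eq_sparse}
\end{equation}

\begin{lemma}\label{lem_path}
Suppose that $K_t,K_{t+d},\dots,K_{t_1}$ are $M$-sparse.
Then every positively charged cluster of $K_t$ contains a point $x$ with $\sigma(x)=+1$ and
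\begin{equation}
w(z_s(x))-w(z_{s'}(x))\ge s'-s-C\label{eq_path}
\end{equation}
for all depths $t\le s\le s'\le T$. Here $C$ depends only on $M$ and $\delta$.
\end{lemma}

\begin{proof}
Divide $[t,\infty)$ into the stages $[t,t+d),\dots,[t_1-d,t_1),[t_1,\infty)$.
For real $r$ in the stage starting at $t'$, consider the components of $K_{t'}$ with joining distance $e^{-r}$.
As $r$ grows they split, and a positive component always has a positive piece.
For $t'<t_1$, at $r=t'+d$ the pieces are exactly the charged clusters of $K_{t'+d}$.
We can therefore follow positive pieces through all stages until a single positive point $x$ remains.
Its component has charge at least one for every $r\ge t$.

Since the number of stages is bounded, it suffices to prove Eq.~\eqref{eq_path} for $s,s'$ in the closure of one stage, starting at $t'$.
Let $Q(r)$ be the charge of $K_{t'}$ within distance $e^{-r}$ of $x$.
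If no point of $K_{t'}$ has a distance from $x$ in $(e^{-r},2e^{-r}]$, this is the charge of the component of $x$, so $Q(r)\ge1$.
The other values of $r$ in the stage have measure at most $M\ln2$, and $|Q|\le M$.
Hence $\int_s^{s'}Q\ge s'-s-C$.

For a single point $p$ we have
\[\ln\frac{|z_s(x)-p|}{|z_{s'}(x)-p|}=\int_s^{s'}\mathbf 1\{|x-p|\le e^{-r}\}\,dr+O\Big(\min\Big(1,\frac{e^{-s}}{|x-p|}\Big)\Big).\]
By Eq.~\eqref{eq_sparse}, the set $K_{t'}$ therefore contributes $\int_s^{s'}Q+O(1)$ to the left side of Eq.~\eqref{eq_path}.

The rest of $K$ consists of neutral clusters deleted at depths $t''\ge t'+d\ge s'$.
Pair opposite charges $p,p'$ within each of them.
At a point $z$ with $1-|z|\ge e^{-t''}$, such a pair contributes at most $Me^{-t''}/\min(|z-p|,|z-p'|)$ to $|w(z)|$.
By Eq.~\eqref{eq_sparse} at depth $t''$, these contributions add up to $O(1)$.
\end{proof}

\subsection{Sectors below the threshold}

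We now prove Theorem~\ref{thm_yes}.
We define typical labelings, show that the true labeling is typical, and show that any two typical labelings nearly coincide.

\paragraph{Typical labelings.}
Put $a=\sqrt B-\sqrt2$ and $b=\sqrt\beta-\sqrt2$.
Then $a\ge b>0$, $a^2=2\phi(B)$ and $b^2=2\phi(\beta)$.
With $\Delta=\Delta(\kappa)>0$, choose in turn $\epsilon>0$, $\delta>0$ and an integer $m$ such that
\begin{equation}
4a\epsilon\le\Delta,\qquad6\delta\le\epsilon,\qquad(18+8\phi(\beta))\delta\le\Delta,\qquad5\delta<1-\kappa,\qquad(m-1)\delta\ge2.\label{eq_param}
\end{equation}
Let $d=\delta L+O(1)$ be a depth, and let $T$ be the largest depth with $e^T\le n/2$.
The depth $t_0$ ranges over the multiples of $d$ in $[0,\kappa L]$.
We say that $t_0$ \emph{fits} a labeling if
\[e^{t_0}\le\max(|X|,1)\le e^{t_0+2d}.\]

Given $t_0$, put $t_1=t_0+4d$. For $t\in\{d,2d,\dots,t_1\}$ define
\[s=\max(t,t_0),\qquad h=s-t,\qquad v=T-s,\]
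\[U=G_s(x)-G_t(x),\qquad V=G_T(x)-G_s(x).\]
A point $x$ of the circle is a \emph{false alarm} at depth $t$ if
\begin{equation}
U<-\sqrt2\,h-\epsilon L\qquad\text{or}\qquad U+V<-\sqrt2\,(h+v)-\epsilon L.\label{eq_false}
\end{equation}
A level $x\in X$ is \emph{faint} at depth $t$ if
\begin{equation}
aU+bV>a^2h+b^2v-2a\epsilon L.\label{eq_faint}
\end{equation}
A set is \emph{scarce} at depth $t$ if no arc of length $e^{-t+5d}$ contains $m$ of its points with mutual distances above $e^{-t}$.
Arcs longer than $2\pi$ are read as the whole circle.

A labeling is \emph{typical} if $|X|\le n^\kappa$ and the following conditions hold for every $t_0$.
\begin{enumerate}
\item[(i)] If $|X|\le e^{t_0+2d}$, no arc of length $e^{-t_0-3d}$ contains $m$ levels of $X$.
\item[(ii)] False alarms are scarce at depth $t_1$. This condition involves only $Y$.
\item[(iii)] If $t_0$ fits, false alarms and faint levels are each scarce at all depths $d,2d,\dots,t_1$, and there are none at depth $d$.
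\end{enumerate}
The rule inspects the labelings of $Z$ in a fixed order and returns the hidden part of the first typical one, or the empty set if there is none.

\paragraph{The true labeling is typical.}
The number of pairs $(t_0,t)$ is bounded, so we can treat them separately.
By Lemma~\ref{lem_crowd}, condition (i) fails with probability $O(ne^{-(m-1)d})=O(1/n)$.

Fix an arc $J$ of length $2e^{-t+5d}$, and let $j=1$ or $j=m$.
In Eq.~\eqref{eq_bbm}, the increments after depth $t$ at points with mutual distances above $e^{-t}$ are uncorrelated.
Exponential Chebyshev bounds for $j$ such points therefore multiply, up to a constant.

The first event in Eq.~\eqref{eq_false} depends on one of $O(e^{h+5d})$ cells meeting $J$.
Its Chebyshev bound from $e^{-\sqrt2U}$ is $e^{-h-\sqrt2\epsilon L}$.
The same holds for the second event with $h+v$ in place of $h$.
The probability of $j$ separated false alarms in $J$ is thus at most
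\[C\big(e^{5d-\sqrt2\epsilon L}\big)^j\le Ce^{-jd}.\]
For (ii) this uses Lemma~\ref{lem_gauss} only for $Y$, so $t_0$ need not fit.

Now let $t_0$ fit.
When (i) holds, each cell of depth $s$ contains $O(e^{3d})$ hidden levels.
Apply Chebyshev's inequality to $e^{aU+bV}$ and use the cell rule.
The probability that (i) holds and $J$ contains $j$ separated faint levels is at most
\[C\big(e^{h+8d-\phi(B)h-\phi(\beta)v+2a\epsilon L}\big)^j\le Ce^{-jd}.\]
The last step uses $h\le\kappa L$, $v\ge(1-\kappa)L-4d-O(1)$, and Eqs.~\eqref{eq_Delta} and \eqref{eq_param}.

Taking $j=m$ and summing over $O(n)$ arcs $J$ gives scarcity, except with probability $O(1/n)$.
At depth $t=d$ the arc $J$ is the whole circle, and we take $j=1$.
Altogether, the true labeling is typical with probability $1-O(n^{-\delta})$.

\paragraph{Two typical labelings nearly coincide.}
Let $(X,Y)$ and $(X',Y')$ be typical labelings of the same $Z$, with $|X|\ge|X'|$.
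If $|X|\le e^{2d}$, take $t_0=0$.
Otherwise take $t_0$ with $e^{t_0+d}<|X|\le e^{t_0+2d}$.
In both cases $t_0$ fits $X$.

Give charge $+1$ to $X\setminus X'$ and charge $-1$ to $X'\setminus X$, so that $w=u_X-u_{X'}=u_{Y'}-u_Y$.
By (i), $K_{t_1}$ is $2m$-sparse.

Whenever Lemma~\ref{lem_path} applies at depth $t$, the point $x\in X$ that it provides satisfies
\[U-U'\ge\sqrt B\,h-C,\qquad V-V'\ge\sqrt\beta\,v-C,\]
where primes refer to the second labeling.
If $x$ is not a false alarm for $(X',Y')$, it follows that $U\ge ah-\epsilon L-C$ and $U+V\ge ah+bv-\epsilon L-C$. Therefore
\[aU+bV=(a-b)U+b(U+V)\ge a^2h+b^2v-a\epsilon L-C,\]
and $x$ is faint for $(X,Y)$.
Thus every positive cluster contains a \emph{witness}: a false alarm of the second labeling or a faint level of the first.
Witnesses in different clusters are more than $e^{-t}$ apart.

We first use this to check that $t_0$ also fits $X'$, which is clear if $t_0=0$.
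Otherwise, by (ii) for $(X',Y')$ and (iii) for $(X,Y)$, the set $K_{t_1}$ has $O(e^{t_1-5d})$ positive clusters.
Each has charge at most $2m$, so $|X|-|X'|=O(e^{t_0-d})$ and $|X'|\ge e^{t_0}$.
Hence (iii) holds for both labelings.
Exchanging their roles gives witnesses in negative clusters as well.

We now proceed by induction toward smaller depths.
Suppose that $K_t,\dots,K_{t_1}$ are $M$-sparse.
There are four kinds of witnesses and each kind is scarce, so an arc of length $e^{-t+2d}$ meets at most $4m$ charged clusters.
Consequently $K_{t-d}$ is $4mM$-sparse.
The number of steps is bounded, so all the sets $K_t$ are $M$-sparse for a single constant $M$.

At depth $d$ there are no witnesses, and hence no charged clusters.
Every point of $K$ is therefore deleted in some neutral cluster, which gives $|X|=|X'|$.
Match opposite charges within these clusters, and fix the levels of $X\cap X'$.
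At depth $t$ there are $O(e^{t-d})$ pairs, each of length $O(e^{-t})$.
The total length is $O(e^{-d})$, which proves Theorem~\ref{thm_yes}.\qed

\subsection{Sectors above the threshold}

To prove Theorem~\ref{thm_no} we construct a random spectrum with one marked level that is plausible under both labels.

Put $N=n-k-1$, and let $t_0$ and $T$ be the largest depths with $e^{t_0}\le k/2$ and $e^T\le N/2$.
Split the slope \eqref{eq_gamma} as $\gamma=\theta+q$, where $\theta=\min(\gamma,\sqrt2-\epsilon)$.
Since $B<8$ and $\Delta(\kappa)<0$, we can fix $\epsilon>0$ so small that
\begin{equation}
0\le\theta,q\le\sqrt2-c,\qquad\frac12\int_0^Tq^2\le t_0-cL.\label{eq_split}
\end{equation}
For a function $p$ that is constant on $[0,t_0]$ and on $(t_0,T]$, we write $\int p\,dG$ for the corresponding combination of increments of the score, and set
\[W_p(x)=\exp\Big(\int_0^Tp\,dG(x)-\frac12\int_0^Tp^2\Big).\]

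\paragraph{The marked spectrum.}
Under $\PP$, let $X\sim\mathrm C\beta'\mathrm E(k)$, $Y\sim\mathrm C\beta\mathrm E(N)$ and a uniform point $x$ be independent.
Put $Z=X\cup Y\cup\{x\}$ and $z_t=z_t(x)$.
Let $\PP^H$ and $\PP^S$ be the laws obtained by weighting $\PP$ with $e^{\beta u_Y(x)}$ and $e^{\beta'u_X(x)}$.
By Eq.~\eqref{eq_cbe} the normalizing constants are $\asymp e^{\beta T/2}$ and $\asymp e^{\beta't_0/2}$.

Under $\PP^H$, the labeling $(X,Y\cup\{x\})$ has law $\PP_{n,k}$, and $x$ is a uniformly chosen host level.
Under $\PP^S$, the labeling $(X\cup\{x\},Y)$ has law $\PP_{n,k+1}$, and $x$ is a uniformly chosen hidden level.
We write $G^H,G^S$ for the scores at $x$ of these two labelings, and $G$ for that of $(X,Y)$. Then
\begin{equation}
G^H_t=G_t-\int_0^t\frac\beta\gamma+O(1),\qquad G^S_t=G^H_t+\int_0^t\gamma+O(1).\label{eq_shift}
\end{equation}

Let $\FF$ be the law obtained by weighting $\PP$ with
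\[F=\exp\Big(\beta u_Y(z_T)-\int_0^T\theta\,dG\Big)=\exp\Big(\beta'u_X(z_{t_0})+\int_0^Tq\,dG\Big).\]
The two expressions agree by Eq.~\eqref{eq_score}.
Lemma~\ref{lem_gauss} gives
\[\ln\E F=\frac{\beta T}2-\int_0^T\frac{\beta\theta}\gamma+\frac12\int_0^T\theta^2+O(1)
=\frac{\beta't_0}2-\int_0^{t_0}\frac{\beta'q}\gamma+\frac12\int_0^Tq^2+O(1).\]
Together with Eq.~\eqref{eq_shift} this yields
\begin{equation}
\frac{d\FF}{d\PP^H}\asymp e^{\beta[u_Y(z_T)-u_Y(x)]}\,W^H_{-\theta}(x),\qquad
\frac{d\FF}{d\PP^S}\asymp e^{\beta'[u_X(z_{t_0})-u_X(x)]}\,W^S_q(x),\label{eq_RN}
\end{equation}
where the superscripts indicate which score is used.

\paragraph{A good event.}
Given $\eta,A>0$, we say that a score \emph{follows} $p$ if $|G_t-\int_0^tp|\le\eta t+A$ at all depths $t\le T$.
Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(1)] $G^H$ follows $-\theta$ and $G^S$ follows $q$;
\item[(2)] $\mathrm{dist}(x,Y)\ge1/(AN)$ and $u_Y(z_T)-u_Y(x)\le A$;
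\item[(3)] $\mathrm{dist}(x,X)\ge1/(Ak)$ and $\beta'[u_X(z_{t_0})-u_X(x)]\le A$.
\end{enumerate}
We claim that for each $\eta\in(0,1)$ there is a constant $A$ with $\FF(\mathcal G)\ge1/2$.

By Lemma~\ref{lem_gauss} and Eq.~\eqref{eq_shift}, the $\FF$-mean of $\exp[\pm\eta(G^H_t+\int_0^t\theta)]$ is at most $Ce^{\eta^2t/2}$.
Chebyshev's inequality and a sum over depths show that (1) fails with probability $O(e^{-\eta A})$.

For (2), Lemma~\ref{lem_gauss} bounds the $\FF$-mean of $|u_Y(z_T+\zeta e^{-T})-u_Y(z_T)|$ uniformly in $|\zeta|\le1/2$, because this increment has bounded variance and bounded covariance with $\ln F$ in the Gaussian formula.
Since $u_Y$ is harmonic, $D=e^{-T}|\nabla u_Y(z_T)|$ has bounded $\FF$-mean.
The Poisson kernel identity
\[\sum_{y\in Y}\frac{1-|z|^2}{|z-y|^2}=N-2|z|\,\partial_{|z|}u_Y(z)\]
then gives $\Omega:=\sum_ye^{-2T}|z_T-y|^{-2}\le4+2D$.

Under $\FF$, given $Y$ and the cell $I$ of depth $T$ that contains $x$, the point $x$ is uniform in $I$.
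Expand $\ln|x-y|$ to first order in $x$ around $z_T$.
The mean absolute error over $I$ is at most $Ce^{-2T}|z_T-y|^{-2}$.
For distant $y$ this is Taylor's theorem, and for nearby $y$ it is the integrability of the logarithm.
Thus $|u_Y(x)-u_Y(z_T)|$ has conditional mean at most $C(D+\Omega)$.
At most $C\Omega$ levels lie within $e^{-T}$ of $I$, so (2) fails with probability $O(1/A)$.

If $\beta'>0$, the same argument at depth $t_0$ proves (3).
Indeed, after averaging over $Y$ by Lemma~\ref{lem_gauss}, the density of $x$ given $X$ and its cell of depth $t_0$ is at most a constant times the uniform density.
If $\beta'=0$, then under $\FF$ the levels of $X$ are independent uniform points, independent of $x$, and (3) again fails with probability $O(1/A)$.
This proves the claim.

\paragraph{Second moments.}
Under $\PP_{n,k}$, let $\mu^H=N^{-1}\sum_yW_{-\theta}(y)\delta_y$.
The sum runs over the host levels whose score follows $-\theta$ and whose distance from all other host levels is at least $1/(AN)$.
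Under $\PP_{n,k+1}$, define $\mu^S=k^{-1}\sum_yW_q(y)\delta_y$ in the same way, using hidden levels, the slope $q$ and the distance $1/(Ak)$.
By Eq.~\eqref{eq_RN}, for every function $f\ge0$ of the respective labeling and the marked level,
\begin{equation}
\E_\FF[f\mathbf 1_{\mathcal G}]\le C\,\E_{n,k}\int f\,d\mu^H,\qquad
\E_\FF[f\mathbf 1_{\mathcal G}]\le C\,\E_{n,k+1}\int f\,d\mu^S.\label{eq_dom}
\end{equation}

Let $p=-\theta$ or $p=q$.
For two points $y,y'$, let $\tau\le T$ be a depth within $O(1)$ of $\min\{\tau(y,y'),T\}$.
If the score at $y$ follows $p$, then $\int_0^\tau p\,dG(y)\le\int_0^\tau p^2+5\eta\tau+5A$. Hence
\[W_p(y)W_p(y')\le C\exp\Big(\int_\tau^Tp\,dG(y)+\int_0^Tp\,dG(y')-\int_\tau^Tp^2+5\eta\tau\Big).\]
By Eq.~\eqref{eq_bbm}, the mean of the right side is at most
\begin{equation}
C\exp\Big(\frac12\int_0^\tau p^2+5\eta\tau\Big).\label{eq_two}
\end{equation}
By Eq.~\eqref{eq_split}, we can fix $\eta$ so small that this is at most $Ce^{(1-c)\tau}$ in all cases, and at most $Ckn^{-c}$ when $p=q$ and $\tau=T$.

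The levels counted by $\mu^H$ number $O(1)$ per cell of depth $T$, and their weights depend only on that cell.
A fraction $O(e^{-\tau})$ of all pairs of cells has a given value of $\tau$.
Summing Eq.~\eqref{eq_two} gives, for $0<\rho\le2$,
\begin{equation}
\E_{n,k}\,(\mu^H\otimes\mu^H)\{|y-y'|\le\rho\}\le C(\rho+1/N)^c.\label{eq_L2}
\end{equation}

The levels counted by $\mu^S$ number $O(1)$ per cell of depth $t_0$.
For two distinct such levels, we can take $\tau\le t_0$ to be determined by their cells.
By the cell rule, they contribute at most $C\sum_\tau e^{-c\tau}$ to the second moment of the total mass.
The diagonal terms have $\tau=T$ and contribute $O(k^{-2}\cdot k\cdot kn^{-c})=o(1)$.
Thus the total masses of $\mu^H$ and $\mu^S$ both have bounded second moments.

\paragraph{Conclusion.}
Let $\mathcal E_k$ be the event that an estimator fails on the labeling $(X,Y\cup\{x\})$, and let $\mathcal E_{k+1}$ be the event that it fails on $(X\cup\{x\},Y)$.
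Write $p_k$ and $p_{k+1}$ for its failure probabilities under $\PP_{n,k}$ and $\PP_{n,k+1}$.
Equation~\eqref{eq_dom} and the Cauchy--Schwarz inequality give
\begin{equation}
\FF\big(\mathcal G\cap(\mathcal E_k\cup\mathcal E_{k+1})\big)\le C\big(\sqrt{p_k}+\sqrt{p_{k+1}}\big).\label{eq_final}
\end{equation}

In case (a), the estimator sees the same $Z$ for both labelings, so it fails on at least one of them.
The left side of Eq.~\eqref{eq_final} is then at least $1/2$.

In case (b), let failure mean an error larger than $\rho/4$.
If neither failure occurs, the difference of the two estimates is a function of $Z$ that lies within $\rho/2$ of $x$.
By Eqs.~\eqref{eq_dom} and \eqref{eq_L2}, this happens on $\mathcal G$ with $\FF$-probability at most $C(\rho+1/N)^{c/2}$.
For a small fixed $\rho$, the left side of Eq.~\eqref{eq_final} is therefore at least $1/4$.
This proves Theorem~\ref{thm_no}.\qed

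\section{Summary and Discussion\label{sec_sum}}

We have found how large, as a power of $n$, a hidden circular ensemble can be while its exact dimension and its spectrum remain recoverable from one merged spectrum.
Two values of the Dyson index govern the answer.
Between the two level spacings only the rigidity of the host helps, and the relevant value is $\beta=2$.
On larger scales the two rigidities add, and the relevant value is $\beta+\beta'=8$.
Two symplectic sectors lie exactly at the second value.
They lose no power of $n$ on large scales, so any polynomial separation of their dimensions suffices.

The theorems leave out the boundary $\kappa=\kappa_*$.
In particular they do not cover $k=n^{1-o(1)}$ when $\beta+\beta'\ge8$, which includes the equal mixture of two CSE spectra.
They also leave out the range $\beta\le2$, $\beta+\beta'\ge8$, which contains no pair of Dyson classes.
The constant mean density of the circular ensembles is used throughout, and we make no claim for Gaussian ensembles or for an unknown density of states.
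Finally, the rule in Theorem~\ref{thm_yes} is an exhaustive search.
Whether an efficient algorithm reaches the same exponent remains open.

\appendix

\section{A recursive moment estimate\label{app}}

Here we prove Lemma~\ref{lem_gauss}.
We use the following construction from Refs.~\cite{KN,CN}, as stated in Proposition~2 and Section~1.2 of Ref.~\cite{LN}.
Let $\alpha_0,\alpha_1,\dots$ be independent and rotation invariant, with $\PP(|\alpha_j|^2\ge s)=(1-s)^{\beta(j+1)/2}$.
Let $\omega$ be independent of them and uniform on the circle.
For $|z|<1$ put
\[f_0=z,\qquad f_{j+1}=z\,\frac{f_j-\bar\alpha_j}{1-\alpha_jf_j},\qquad\xi_j=\ln|1-\alpha_jf_j|.\]
Then, jointly in $z$, the potential of C$\beta$E$(N)$ has the law of
\[u=\sum_{j<N-1}\xi_j+\ln|1-\omega f_{N-1}|.\]
Moreover, $g=\sum_{j\ge0}\xi_j$ converges almost surely and is a centered Gaussian field with covariance $-\beta^{-1}\ln|1-z\bar z'|$.

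The lemma is trivial for bounded $N$, so let $N$ be large.
Put $h=\lfloor N/2\rfloor$ and $u_h=\sum_{j<h}\xi_j$, and let $\E_j$ denote expectation given $\alpha_0,\dots,\alpha_{j-1}$.
We will show that for each fixed real $a$ and each $z$ with $r=|z|\le1-1/N$,
\begin{equation}
\E_he^{a(u-u_h)}\le C,\qquad\E_he^{a(g-u_h)}\le C.\label{eq_goal}
\end{equation}
Both differences have conditional mean zero, by rotation invariance.
H\"older's inequality, together with Jensen's inequality for the lower bound, then shows that the exponential moments of $u$ and of $g$ at $m$ points are both comparable to that of $u_h$.
This is the lemma.

Write $s_j=|f_j|^2\le r^2$.
The mean of $|1-w|^a$ over $|w|=\rho$ is at most $1+C\rho^2(1-\rho)^{-|a|}$.
Hence, for large $j$,
\begin{equation}
\E_je^{a\xi_j}\le e^{C_as_j/j},\qquad\E(1-|\alpha_j|^2)^{-|a|}\le e^{C_a/j}.\label{eq_step}
\end{equation}
For any fixed $R$, sums of $\xi_j$ or of $\ln(1-|\alpha_j|^2)$ over subintervals of $[h,RN]$ therefore have bounded conditional exponential moments of every fixed order.

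With $Q_j=(1-|\alpha_j|^2)e^{-2\xi_j}$, the recursion reads
\begin{equation}
1-s_{j+1}=1-r^2+r^2(1-s_j)Q_j.\label{eq_rec}
\end{equation}
Iterating it gives
\[1-s_{N-1}\ge\sum_{i=h}^{N-1}(1-r^2)r^{2(N-1-i)}\prod_{j=i}^{N-2}Q_j.\]
The weights in this sum add up to $1-r^{2(N-h)}\ge1-e^{-1}$.
By Jensen's inequality, $1-s_{N-1}$ has bounded conditional negative moments of every fixed order.
Since $(1-s_{N-1})/2\le|1-\omega f_{N-1}|\le2$, the first bound in Eq.~\eqref{eq_goal} follows.

For the second bound it remains to treat $j\ge RN$.
Write Eq.~\eqref{eq_rec} as $s_{j+1}=r^2(s_j+\zeta_j)$, with $\zeta_j=(1-s_j)(1-Q_j)$.
Then $|\zeta_j|\le1$.
From $\E_jQ_j\ge1-\E|\alpha_j|^2$ we get $\E_j\zeta_j\le C/j$.
From $|1-Q_j|\le4|\alpha_j|(1-|\alpha_j|)^{-2}$ we get $\E_j\zeta_j^2\le C/j$.
Thus $\E_je^{\lambda\zeta_j}\le e^{C\lambda/j}$ for $0\le\lambda\le2$.

Take an integer $R\ge C_{2a}$ and put $\lambda_j=RN/j\le1$.
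Since $1-r^2\ge1/N$, we have $\lambda_jr^2\le\lambda_j-R/j$.
The Cauchy--Schwarz inequality and Eq.~\eqref{eq_step} now give
\[\E_j\exp\big(a\xi_j+\lambda_{j+1}s_{j+1}\big)\le\exp\big(\lambda_js_j+C\lambda_j/j\big).\]
The sum of $\lambda_j/j$ over $j\ge RN$ is bounded.
Iterating this inequality and applying Fatou's lemma proves the second bound in Eq.~\eqref{eq_goal}.\qed

\end{document}
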